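# Arbitrarily Weak Resets Can Destabilize a First Order Reset Control System, but Not at Relative Degree Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** A partial reset multiplies the state of a reset element by a coefficient $\gamma$ at each zero of the error. The Nyquist Stability Vector test does not depend on $\gamma$, although the loop is linear at $\gamma=1$. This paper asks whether stability of the base linear system is enough when $\gamma$ is slightly below one. The loops considered have one first order reset element, a strictly proper linear part, no pole-zero cancellation and no time regularization. In general the answer is negative: a third order plant is constructed for which the base linear system is stable, yet the reset system has exponentially growing solutions for a sequence of coefficients tending to one. The answer is positive if the linear part has relative degree two, if it has at most one zero, or if a polynomial extension of the test is satisfied. It is also positive for almost every linear part whose number of zeros is less than twice its relative degree. The positive results give a threshold for $\gamma$ but not its value.

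## I. INTRODUCTION

Reset control goes back to the Clegg integrator [4]. Current designs often use the Generalized First Order Reset Element (GFORE) or the Proportional Clegg Integrator (PCI) with a partial reset $x_r\mapsto\gamma x_r$ [1], [5]. The coefficient $\gamma$ lets the designer move gradually from a linear controller, $\gamma=1$, to a full reset, $\gamma=0$.

Resets can destabilize a stable base linear system (see, e.g., [10]). Stability has therefore been studied with the $H_\beta$ condition [6], with conditions on the reset intervals [7] and, for other reset laws, with hybrid Lyapunov functions and scaled graphs [8], [9]. Dastjerdi, Astolfi and HosseinNia [1] turned the $H_\beta$ condition into a graphical test based on the Nyquist Stability Vector (NSV). The test has since been extended to shaping filters, second order elements and parallel architectures [2], [3].

The theorem of [1] has two hypotheses: the base linear system is stable, and the NSV lies in a suitable half-plane. Neither involves $\gamma$, but at $\gamma=1$ the second is clearly superfluous. Is it superfluous for all $\gamma$ close to one?

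The certificates behind [1]–[3] cannot decide this. A continuous function which does not increase under one partial reset, anywhere on the reset surface, does not increase under the full reset either, as is seen by iterating the reset map. If a minimum time between resets is enforced, a routine perturbation argument gives a positive answer. That argument does not apply to the model of [1], because the number of resets per unit time can grow like $1/(1-\gamma)$.

This paper shows that the answer is negative in general (Theorem 2), and positive for several large classes of plants, including all those of relative degree two (Theorem 1). Both results rest on one mechanism: a rapid burst of weak resets can hold the error near zero and move the state along the zero dynamics of the plant.

Some ingredients have precedents. Resets are treated as impulses in [11], where it is also noted that two nearby resets act like one with coefficient $\gamma^2$. The limit dynamics used below is an equivalent control in the sense of [14]. For relay feedback, the role of the relative degree in fast switching and the slow evolution of the chattering amplitude were studied in [12], [13].

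Section II formulates the problem, and Section III contains the two theorems and their proofs. Examples and conclusions follow in Sections IV and V.

## II. PROBLEM FORMULATION

Consider the loop of [1]. The error $e=r-y$ drives a reset element with base transfer function $C_R(s)=\omega_r/(s+\omega_r)$ (GFORE) or $C_R(s)=1+\omega_r/s$ (PCI), with $\omega_r>0$. This is followed by a strictly proper linear part $\mathcal L(s)$, called the plant, which has order $n$, $m$ zeros and relative degree $\nu=n-m$.

Let $x\in\mathbb R^{n+1}$ be the state, with first component $x_r$. Let $d$ be a disturbance, $B_0=[1\ 0\ \cdots\ 0]^T$ and $\varepsilon=1-\gamma\in[0,1]$. Then

$$
\begin{cases}\dot x=\bar Ax+\bar Br+\bar B_dd, & e\ne0,\\ x(t^+)=x(t)-\varepsilon x_r(t)B_0, & e=0,\\ y=\bar Cx.\end{cases}\tag{1}
$$

One reset occurs at each zero of $e$. Precisely, a solution is a left-continuous function such that

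$$
x(t)=x(0)+\int_0^t(\bar Ax+\bar Br+\bar B_dd)\,d\tau+B_0W(t),\qquad W(t)=-\varepsilon\sum_{0\le\tau<t,\ e(\tau)=0}x_r(\tau),
$$

where the sum converges absolutely. Reset instants may accumulate, and uniqueness is not assumed.

For zero inputs one has $\dot x_r=-ax_r-y$ between resets and $y=P(s)x_r$, where

$$
a=\omega_r,\quad P=\omega_r\mathcal L\quad\text{(GFORE)},\qquad\quad a=0,\quad P=\frac{\omega_r\mathcal L}{1+\mathcal L}\quad\text{(PCI)}.
$$

Write $P=N/D$, with $D$ monic of degree $n$ and $N$ of degree $m$ with leading coefficient $\kappa$. The characteristic polynomial of $\bar A$ is $\chi=(s+a)D+N$. A signal injected through $B_0$ reaches $x_r$ through $D/\chi$ and $y$ through $N/\chi$. Hence

$$
\bar C\bar A^kB_0=0\quad(k<\nu),\qquad \bar C\bar A^\nu B_0=\kappa.\tag{2}
$$

The first hypothesis of [1] is in force throughout.

**Assumption 1.** The base linear system is stable and the open loop has no pole-zero cancellation. Thus $\chi$ is Hurwitz, and $N$ is coprime with $(s+a)D$.

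The pair $(\bar A,\bar C)$ is then observable. The state can therefore be identified with the polynomial $R(s)=\chi(s)\bar C(sI-\bar A)^{-1}x$, which has degree at most $n$. In these coordinates $y$ is the coefficient of $s^n$, the vector $B_0$ is $N$, and $x_r=R(-a)/\chi(-a)$. For zero inputs the flow and the reset read

$$
\dot R=sR-y\chi,\qquad R^+=R-\varepsilon x_rN.\tag{3}
$$

Inputs are of class $C^{\nu+1}$, with norm $\|(r,d)\|=\max_{0\le k\le\nu+1}\sup_t(|r^{(k)}|+|d^{(k)}|)$.

**Definition 1.** System (1) *tolerates weak resets* if there exist $\gamma_0<1$ and $K,c>0$ such that, for every $\gamma\in[\gamma_0,1]$, every solution satisfies

$$
|x(t)|\le Ke^{-ct}|x(0)|+K\|(r,d)\|\tag{4}
$$

on its interval of definition.

The problem is to decide whether Assumption 1 implies this property.

## III. STABILITY ANALYSIS FOR WEAK RESETS

**Definition 2.** System (1) satisfies the *extended NSV condition* if there exist $\rho\ge0$ and a real polynomial $\beta(s)$ of degree at most $\nu+1$ such that

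$$
H(s)=\frac{\rho+\beta(s)P(s)}{s+a+P(s)}=\frac{\rho D(s)+\beta(s)N(s)}{\chi(s)}
$$

satisfies $\Re H(j\omega)>0$ for all $\omega\in\mathbb R$.

**Remark 1.** The $H_\beta$ condition gives this property with constant $\beta$. For GFORE, let $L=C_R\mathcal L$. The components of the NSV are $\mathcal N_\chi=|L+\frac12|^2-\frac14$ and $\mathcal N_\Upsilon=\Re(C_R(1+L^*))$. Away from the poles of $L$, the inequality in Definition 2 reads

$$
\frac{\rho}{\omega_r}\mathcal N_\Upsilon(\omega)+\Re\beta(j\omega)\,\mathcal N_\chi(\omega)-\Im\beta(j\omega)\,\Im L(j\omega)>0.
$$

It uses only the frequency response and is linear in the unknown coefficients.

**Theorem 1.** Under Assumption 1, system (1) with GFORE or PCI tolerates weak resets if at least one of the following conditions holds.

- (i) The relative degree is $\nu=2$.
- (ii) The extended NSV condition is satisfied.
- (iii) The plant has at most one zero.

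Moreover, fix $\omega_r$, $n$ and $m$ with $m<2\nu$. Then the plants which satisfy Assumption 1 but do not tolerate weak resets form a set of Lebesgue measure zero in the space of coefficients of $\mathcal L$.

*Proof.* The argument has six steps.

- Step 1: The limits of solutions as $\gamma\to1$ are described.
- Step 2: It is shown that (4) holds if these limits tend to zero.
- Step 3: For $\nu=2$, the limits are shown to solve the base linear system.
- Step 4: Condition (ii) is treated.
- Step 5: The limits are split into finitely many pieces on bounded intervals, and condition (iii) is treated.
- Step 6: The last claim is obtained by counting dimensions.

**Step 1.** For $k\le\nu+1$, let $y_k$ be the $k$-th derivative of $y-r$ along the flow. It equals $\bar C\bar A^kx+O(\|(r,d)\|)$. By (2), $y_0,\dots,y_{\nu-1}$ are continuous, while $y_\nu$ jumps by $-\varepsilon\kappa x_r$ at a reset. By Rolle's theorem, an interval on which some $y_k$ with $k\le\nu$ has a constant strict sign contains at most $\nu$ resets.

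Define

$$
Z=\{x:\ \bar C\bar A^kx=0,\ 0\le k\le\nu\}=\{R:\ \deg R<m\}.
$$

A *limit motion* is a locally Lipschitz function on $[0,\infty)$ such that, almost everywhere,

$$
\dot x=\bar Ax+B_0w,\qquad wx_r\le0,\qquad w=0\ \text{ if } x\notin Z.\tag{5}
$$

Consider solutions $x_i$ on $[0,T_i]$ with $T_i\to\infty$, $\gamma_i\to1$, $|x_i(0)|=1$ and $\|(r_i,d_i)\|\to0$. We claim that a subsequence converges locally uniformly to a limit motion.

Resets do not increase $|x|$. Hence, on a fixed bounded interval, the solutions are uniformly bounded and the jumps of $y_\nu$ have size at most $K_1\varepsilon$. Given $t_1<t_2$, let $t_1'$ and $t_2'$ be the infimum and the supremum of

$$\{t\in[t_1,t_2]:\ |y_\nu(t)|\le K_1\varepsilon\}.$$

The function $y_\nu$ cannot change sign on $[t_1,t_1')$ or on $(t_2',t_2]$, so each of these intervals contains at most $\nu$ resets. If the set is empty, the same holds for $[t_1,t_2]$. Otherwise $|y_\nu|\le2K_1\varepsilon$ at $t_1'$ and $t_2'$, and

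$$
\kappa\big(W(t_2')-W(t_1')\big)=y_\nu(t_2')-y_\nu(t_1')-\int_{t_1'}^{t_2'}y_{\nu+1}\,dt.
$$

In both cases $|W(t_2)-W(t_1)|\le K_2(t_2-t_1+\varepsilon)$.

The Arzelà–Ascoli argument now gives a subsequence along which $(x_i,W_i)$ converges locally uniformly to a locally Lipschitz pair $(x,W)$. Put $w=\dot W$. Near a time at which $x_r\ne0$, all jumps of $W_i$ have the sign of $-x_r$, so $wx_r\le0$. Near a time at which $x\notin Z$, there are at most $\nu$ resets for all large $i$, so $W$ is constant there. This proves the claim.

Along a limit motion, $\dot y_\nu=y_{\nu+1}+\kappa w$. A Lipschitz function has zero derivative almost everywhere on its zero set. Therefore

$$
\dot y_\nu=0\quad\text{and}\quad\kappa w=-y_{\nu+1}\qquad\text{a.e. on }\{t:x(t)\in Z\}.\tag{6}
$$

**Step 2.** Suppose that every limit obtained in Step 1 tends to zero. Then there are $T>1$, $\eta>0$ and $\gamma_0<1$ with the following property. Every solution on $[0,T]$ with $\gamma\in[\gamma_0,1]$ and $\|(r,d)\|\le\eta|x(0)|$ satisfies $|x(t)|\le|x(0)|/2$ for some $t\in[1,T]$. Indeed, if this failed, scaling and Step 1 would give a limit with $|x(t)|\ge1/2$ for all $t\ge1$.

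Every solution also satisfies $|x(t)|\le K_3(|x(0)|+\|(r,d)\|)$ on $[0,T]$. Thus, whatever the size of the input, there is $t\in[1,T]$ with

$$|x(t)|\le\tfrac12|x(0)|+K_3(1+1/\eta)\|(r,d)\|.$$

Iteration gives (4).

**Step 3.** Let $\nu=2$, and let $x$ be the limit of solutions $x_i$. We show that $w=0$ almost everywhere, which proves (i) by Step 2.

Suppose not. At almost every time with $w\ne0$, one has $x\in Z$ and $y_3=-\kappa w\ne0$. One also has $x_r\ne0$, because $w=\dot x_r+ax_r$ there. By (5), $y_3$ and $\kappa x_r$ then have the same sign. After changing the sign of the solutions and inputs if necessary, this sign is positive.

Hence there is a compact interval $I$ with $\int_Iw\ne0$ on which, for all large $i$, each of the functions $y_3$ and $\kappa x_r$ of $x_i$ is positive and varies by a factor of at most $1.1$. The number of resets of $x_i$ in $I$ is finite, and it tends to infinity with $i$. We show that it is at most seven.

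Let $\xi=y-r$ for such a solution. Consider an arc between consecutive zeros of $\xi$, parametrized by $[0,\ell]$. On it, $\ddot\xi$ increases strictly from a value $\alpha$ to a value $\alpha'$, and

$$
\ell\,\dot\xi(0)=-\int_0^\ell(\ell-t)\ddot\xi\,dt,\qquad \ell\,\dot\xi(\ell)=\int_0^\ell t\,\ddot\xi\,dt.
$$

Thus $\dot\xi(0)+\dot\xi(\ell)>0$. It follows that a negative arc ends with positive slope and that a positive arc starts with positive slope. The signs of the arcs therefore alternate.

On a negative arc, $\dot\xi(0)\le0$ gives $\alpha\ge-\int_0^\ell(1-t/\ell)^2y_3\,dt$. Consequently

$$
-\alpha\le\tfrac13\ell\sup y_3,\qquad \alpha'=\alpha+\int_0^\ell y_3\,dt\ge\tfrac23\ell\inf y_3.
$$

So $\alpha'>0$ and $-\alpha\le0.55\,\alpha'$. Applying this to $-\xi(\ell-t)$ shows that, on a positive arc, $\alpha<0$ and $\alpha'\le-0.55\,\alpha$.

Let $A_k>0$ denote $\alpha'$ if the $k$-th arc is negative, and $-\alpha$ if it is positive. Let $J_k$ be the drop of $\ddot\xi$ between arcs $k$ and $k+1$. Then

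$$
J_k=A_k+A_{k+1}\ \text{ after a negative arc},\qquad J_k\le0.55(A_k+A_{k+1})\ \text{ after a positive arc}.
$$

Eight resets would give six consecutive arcs of which the first is negative. For these,

$$J_2+J_4\le0.55\,(J_1+J_3+J_5).$$

The drops equal $\varepsilon\kappa x_r$, so they differ by a factor of at most $1.1$. This gives $2\le0.55\cdot3\cdot1.1=1.815$, a contradiction.

**Step 4.** Assume (ii). Adding a small positive multiple of $\kappa s^{\nu+1}$ to $\beta$ makes $H(\infty)>0$. It preserves $\Re H(j\omega)>0$, since the added term has positive real part at high frequencies.

Along a limit motion, $z=\rho x_r+\beta(d/dt)y$ is an output of $\dot x=\bar Ax+B_0w$ with transfer function $H$. By (5) and (6), $wz=\rho wx_r\le0$ almost everywhere.

Since $\bar A$ is Hurwitz and $\Re H(j\omega)>0$ on $\mathbb R\cup\{\infty\}$, the strict Kalman–Yakubovich–Popov lemma [15] gives $X>0$ and $c>0$ such that

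$$2x^TX(\bar Ax+B_0w)\le2wz-c|x|^2\qquad\text{for all }(x,w).$$

All limit motions thus tend to zero, and Step 2 applies.

**Step 5.** By (5) and (6), $|\kappa w|\le|y_{\nu+1}|$. In particular, a non-zero limit motion never vanishes.

Let $x(t_0)\in Z\setminus\{0\}$. By observability, the analytic function $\bar C\bar A^{\nu+1}e^{\bar A(t-t_0)}x(t_0)$ has a leading term $c(t-t_0)^k$ with $c\ne0$. Variation of constants and Gronwall's inequality give

$$y_{\nu+1}(t)=c(t-t_0)^k+O(|t-t_0|^{k+1}).$$

Since $\dot y_\nu\in\{0,y_{\nu+1}\}$, the function $y_\nu$ is monotone on each side of $t_0$. On each side, close to $t_0$, the motion therefore either stays in $Z$ or stays outside $Z$.

Hence $\{t:x(t)\in Z\}$ is a locally finite union of points and closed intervals. Call its maximal intervals of positive length *slides*, and call the bounded gaps between its components *returns*. By (3) and (5), $\dot R=sR-y\chi$ on a return and $\dot R=sR+wN$ on a slide. If such a piece leads from $R$ to $R'$ in time $T$, then

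$$
e^{sT}R(s)-R'(s)\ \text{ is divisible by }\chi\text{ (return) or by }N\text{ (slide)}.\tag{7}
$$

If $m=0$, then $Z=\{0\}$ and all limit motions solve the base linear system.

If $m=1$, the elements of $Z$ are constants. By (7), a return multiplies the constant by $e^{pT}$, where $p$ is a root of $\chi$. On a slide the constant evolves as $e^{z_0t}$, where $z_0$ is the root of $N$. There $\dot x_r=-ax_r+w$, so a slide is possible only if $z_0\le-a$. Since $z_0\ne-a$, this forces $z_0<0$. Thus $x$ decays exponentially along the times at which it lies in $Z$. At all other times it follows the stable linear flow. This proves (iii).

**Step 6.** A limit motion with finitely many slides tends to zero. This is clear if it eventually follows the linear flow. Otherwise it ends with an infinite slide, on which $y=0$, $N(d/dt)x_r=0$ and $|x_r|e^{at}$ is non-increasing. Then $x_r$ converges, and its limit is zero because $a>0$ or $N(0)\ne0$. Observability of the realization of $P$ gives $x\to0$.

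It therefore suffices to show that almost no plant admits a return, followed by a slide, followed by a return. In view of (iii), let $m\ge2$.

We use the following observation. Let triples $(R,R',T)$, with $R\ne0$ and $T>0$, be parametrized analytically by a manifold of dimension $k$. Consider the pairs formed by a parameter and a monic polynomial $Q$ of degree $l$ which divides $e^{sT}R-R'$. They form a real analytic set, which is a countable union of analytic manifolds [16]. These manifolds have dimension at most $k$, because a non-zero entire function has only countably many monic polynomial divisors. By Sard's theorem, for almost every $Q$ the corresponding parameters form a countable union of analytic manifolds of dimension at most $k-l$. If $k<l$, there are none.

Apply this first to $R,R'\in Z\setminus\{0\}$ with $|R|=1$, and to $Q=\chi$. Here $k=2m$ and $l=n+1$. For almost every $\chi$, the normalized returns thus form countably many manifolds of dimension at most $m-\nu-1$.

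Fix such a $\chi$. The triple of a slide joining two returns is determined by the two normalized returns, a scale factor and the duration of the slide. These data have dimension at most

$$2(m-\nu-1)+2=2m-2\nu<m.$$

By the observation with $Q=N/\kappa$ and $l=m$, no such slide exists for almost every $N/\kappa$.

The exceptional set of pairs $(\chi,N/\kappa)$ is $\sigma$-compact, so it is null by Fubini's theorem. Since $N(-a)=\chi(-a)\ne0$, these pairs are smooth coordinates for the coefficients of $\mathcal L$. The proof is complete. ∎

**Remark 2.** If $\nu=1$, a sufficiently fast first order low-pass filter preserves Assumption 1 and makes $\nu=2$. The filtered loop thus tolerates weak resets, with a threshold that may depend on the filter.

Condition (iii) covers all plants of order at most two. The next result shows that tolerance can fail at order three.

**Theorem 2.** Consider GFORE or PCI, with any $\omega_r>0$.

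- (a) There are a third order plant with $\nu=1$ satisfying Assumption 1, a number $\lambda>0$ and a sequence $\gamma_J<1$ with $\gamma_J\to1$, for which the following holds. For each $\gamma_J$, system (1) with $r=d=0$ has a non-zero solution such that
$$x(t+T_J)=\Gamma_Jx(t)\quad\text{for all }t\ge0,\qquad T_J>0,\quad\Gamma_J\ge e^{\lambda T_J}.$$
This solution has finitely many resets in each period $T_J$.
- (b) If one reset in each period is skipped, the same conclusion holds for every plant in a non-empty open set of third order plants.

*Proof.* Steps 1–4 prove (a) for PCI.

- Step 1: A long arc of the linear flow is found which starts and ends in $Z$ and increases $|x_r|$.
- Step 2: The map between consecutive resets of a burst is computed, together with an approximate invariant.
- Step 3: A burst is fitted between the two ends of the long arc.
- Step 4: The reset law is shown to end the burst at exactly the required reset.
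- Step 5: Part (b) and GFORE are treated.

Write $\chi=s^4+\chi_3s^3+\chi_2s^2+\chi_1s+\chi_0$, and take

$$
\chi=(s+\sigma)^2\big((s+3\sigma)^2+1\big),\qquad N=\chi_0(1+Ms-\mu s^2),\qquad D=\frac{\chi-N}{s},\qquad\mathcal L=\frac{N}{\omega_rD-N}.\tag{8}
$$

The number $\sigma\in(0,\omega_r)$ is fixed first. Then $M$ is taken large, while $\mu$ stays in a compact subset of $(0,\infty)$. The roots of $N$ tend to $0$ and $\infty$ as $M\to\infty$, so Assumption 1 holds for large $M$.

With $R=ys^3+vs^2+fs-g$, one has $x_r=-g/\chi_0$. Equations (3) become

$$
\dot y=v-\chi_3y,\qquad\dot v=f-\chi_2y,\qquad\dot f=-g-\chi_1y,\qquad\dot g=\chi_0y,\tag{9}
$$

$$
(0,v,f,g)\mapsto\big(0,\ v-\varepsilon\mu g,\ f+\varepsilon Mg,\ (1-\varepsilon)g\big).\tag{10}
$$

Note that the flow (9) does not depend on $M$ or $\mu$.

**Step 1.** Let $h$ be the impulse response of $1/\chi$. The initial state $(0,0,1,\vartheta)$ gives $y=\dot h-\vartheta h$.

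For $\sigma=0$ one has $h=t-\sin t$. The equations $y(T)=\dot y(T)=0$ then have the solution $(\vartheta,T)=(0,2\pi)$, with Jacobian $\operatorname{diag}(-2\pi,1)$. Moreover, at $\sigma=0$,

$$
\frac{\partial}{\partial\sigma}\frac{s}{\chi}=-\frac{2}{s^2(s^2+1)}-\frac{6}{(s^2+1)^2}.
$$

The inverse Laplace transform is $-2(t-\sin t)-3(\sin t-t\cos t)$, which equals $2\pi$ at $t=2\pi$. By the implicit function theorem the solution persists, with $\vartheta=\sigma+O(\sigma^2)$.

Fix a small $\sigma>0$, so that $\vartheta>0$. The function $y$ is $C^2$-close to $1-\cos t$ and has double zeros at $0$ and $T$. Hence $y>0$ on $(0,T)$, and the final state $(0,0,f_T,g_T)$ has $f_T>0$. By (9), $g_T>\vartheta$. Evaluating (7) at $s=-\sigma$ gives

$$\sigma f_T+g_T=e^{-\sigma T}(\sigma+\vartheta),$$

so $f_T<1$. Therefore

$$
0<u_-:=f_T/g_T<u_+:=1/\vartheta,\qquad\Gamma:=g_T/\vartheta>1.
$$

Since $\dot h(T)=\vartheta h(T)\ne0$ and $f_T\ne0$, the implicit function theorem applies once more. For all small $v_+$ and $v_-$, the flow (9) has an arc

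$$
(0,v_+,U_+,1)\ \longrightarrow\ \tilde\Gamma\,(0,v_-,U_-,1)\tag{11}
$$

of duration $\tilde T$. Here $(U_\pm,\tilde\Gamma,\tilde T)$ depends smoothly on $(v_+,v_-)$ and equals $(u_\pm,\Gamma,T)$ at the origin. If $v_+>0>v_-$, then $y>0$ inside the arc, because $\ddot y>0$ near both ends.

Define

$$
q(u)=\frac{2\mu(1+\chi_3u)}{3u^2},\qquad\psi=1-q,\qquad\Omega(u)=M+u-\frac\mu u,\qquad\Phi(u)=\int_{u_-}^u\frac{\psi}{\Omega}.
$$

The function $\psi$ is strictly increasing on $(0,\infty)$. The integral $\int_{u_-}^{u_+}\psi$ is affine and decreasing in $\mu$, and vanishes at some $\mu_\infty>0$. As $M\to\infty$, $M\Phi(u_+)$ converges to this integral, locally uniformly in $\mu$. For large $M$ we can therefore choose $\mu=\mu(M)\to\mu_\infty$ such that

$$\Phi(u_+)=\Phi(u_-)=0.\tag{12}$$

The number $\eta=\min\{-\psi(u_-),\psi(u_+)\}$ has a positive limit as $M\to\infty$.

**Step 2.** Let $0<\varepsilon\le M^{-2}$ and $\delta=M\varepsilon$. From now on, all constants in $O(\cdot)$ are independent of both $M$ and $\varepsilon$.

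Write a state just before a reset as a positive multiple of

$$\big(0,\ \varepsilon\mu(1-p)/2,\ u,\ 1\big),\qquad |p|\le2,\quad u_-/2\le u\le2u_+.$$

The reset sends it to $(0,-b,\bar u,1-\varepsilon)$, where $b=\varepsilon\mu(1+p)/2$ and $\bar u=u+\delta$. Along the subsequent flow,

$$
\frac{y(t)}t=-b+\frac{\ddot y(0)}2t+\frac{y^{(3)}(0)}6t^2+O(t^3),
$$

with $\ddot y(0)=\bar u+O(\varepsilon)$ and $y^{(3)}(0)=-1-\chi_3\bar u+O(\varepsilon)$. This function has a unique small root, $\tau=(2b/\bar u)(1+O(\varepsilon))$. At this root

$$
v=b+\tfrac16y^{(3)}(0)\tau^2+O(|\tau|^3),\qquad f=\bar u-\tau+O(\varepsilon^2),\qquad g=1-\varepsilon+O(\varepsilon^3).
$$

Dividing by $g$ gives a continuous map $(p,u)\mapsto(p',u')$ with

$$
\begin{aligned}1-p'&=(1+p)\Big[1+\varepsilon-\tfrac12\varepsilon q(\bar u)(1+p)+O(\varepsilon^2)\Big],\\ u'&=(1+\varepsilon)\bar u-\varepsilon\mu(1+p)/\bar u+O(\varepsilon^2).\end{aligned}\tag{13}
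$$

If $p>-1$, then $\tau>0$, and (13) describes the true solution up to its next reset. If $p\le-1$, the map is used only as an auxiliary device.

Two applications of (13) give

$$
\begin{aligned}p''&=p\,[1+2\varepsilon\psi(\bar u)]+\tfrac12\varepsilon\,[q(u'+\delta)-q(\bar u)](1-p)^2+O(\varepsilon^2),\\ u''&=u+2\varepsilon\Omega(u)+O(\varepsilon\delta).\end{aligned}\tag{14}
$$

The midpoint of $u$ and $u''$ is $\bar u+O(\varepsilon)$. Also, $d\Omega/du=O(1)$, and the first three derivatives of $\Phi$ are $O(1/M)$. The midpoint rule therefore yields

$$
\Phi(u'')-\Phi(u)=2\varepsilon\psi(\bar u)+O(\varepsilon^2+\delta^3/M)=2\varepsilon\psi(\bar u)+O(\varepsilon^2).\tag{15}
$$

Let $\Delta=u_+-u_-$. Consider iterates $(p_k,u_k)$ of (13) for $0\le k\le2J$, where $2J\delta\le3\Delta/2$, $p_0=1+O(\varepsilon)$ and $u_0=u_-+O(\varepsilon)$. Since $J\varepsilon=O(1/M)$, induction shows that, for large $M$, the iterates stay in the stated range, $u_k$ increases, and

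$$
p_k=(-1)^k+O(1/M),\qquad u_k=u_-+k\delta+O(1/M).\tag{16}
$$

For even $k$, the term containing $(1-p)^2$ in (14) is then $O(\varepsilon^2)$. By (14) and (15), the quantity $\ln p-\Phi(u)$ changes by $O(\varepsilon^2)$ in each double step. Since $\Phi(u_0)=O(\varepsilon/M)$, summation gives

$$
\ln p_{2i}=\ln p_0+\Phi(u_{2i})+O(\varepsilon/M),\qquad0\le i\le J.\tag{17}
$$

**Step 3.** Let $J\ge M\Delta$ be an integer, and let $(\varepsilon,\theta)$ range over the rectangle

$$\Delta/2\le2JM\varepsilon\le3\Delta/2,\qquad|\theta|\le2.$$

On it, $\varepsilon\le M^{-2}$. Set

$$
p_0=e^{\eta\varepsilon},\qquad v_-=\varepsilon\mu(1-p_0)/2<0,\qquad v_+=\varepsilon\mu\theta,\qquad u_0=U_-(v_+,v_-).
$$

Apply (13) $2J-1$ times, and then apply one more reset. The result is a positive multiple of $(0,\tilde v,\tilde u,1)$, where

$$
\tilde v=-\frac{\varepsilon\mu(1+p_{2J-1})}{2(1-\varepsilon)},\qquad\tilde u=\frac{u_{2J-1}+\delta}{1-\varepsilon}=u_{2J}+O(\varepsilon).\tag{18}
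$$

By (16),

$$
\frac{\tilde v-v_+}{\varepsilon\mu}=-\theta+O(1/M),\qquad\tilde u-U_+=2JM\varepsilon-\Delta+O(1/M).
$$

For large $M$, the first function has opposite signs on the two sides $\theta=\pm2$. The second has opposite signs on the other two sides. By the Poincaré–Miranda theorem [17], two continuous functions with these properties have a common zero. Fix one, and call its first coordinate $\varepsilon_J$.

At this point the burst starts at the end of the arc (11) and finishes at a positive multiple of its initial state.

**Step 4.** It remains to check that this sequence of arcs obeys the reset law. At the common zero, $u_{2J}=u_++O(\varepsilon)$, so $\Phi(u_{2J})=O(\varepsilon/M)$ by (12). For large $M$, equation (17) gives

$$\ln p_{2J}=\eta\varepsilon+O(\varepsilon/M)>0.$$

Next, (15) and $\delta\le1/M$ give

$$
\Phi(u_2)=2\varepsilon\psi(u_-)+O(\varepsilon/M),\qquad\Phi(u_{2J-2})=-2\varepsilon\psi(u_+)+O(\varepsilon/M).
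$$

The function $\Phi$ first decreases and then increases, so its maximum on $[u_2,u_{2J-2}]$ is attained at an end point. By (17),

$$\ln p_{2i}\le-\eta\varepsilon+O(\varepsilon/M)<0,\qquad0<i<J.$$

By (13), $1+p_k$ and $1-p_{k+1}$ have the same sign. Together with (16), this shows that

$$p_k>-1\quad(0\le k\le2J-2),\qquad p_{2J-1}<-1.$$

Thus all $2J-1$ short arcs belong to a true solution. By (18), $v_+=\tilde v>0$, so the long arc has no interior zero and belongs to the same solution.

One cycle consists of the long arc and $2J$ resets. It lasts $T_J=T+O(1/M)$ and multiplies the state by

$$\Gamma_J=\tilde\Gamma\,\big(1-\varepsilon+O(\varepsilon^3)\big)^{2J}=\Gamma+O(1/M).$$

By homogeneity the cycle repeats indefinitely.

All the requirements on $M$ are independent of $J$. Fix a sufficiently large $M$, which fixes the plant. Then $\Gamma_J\ge e^{\lambda T_J}$ with $\lambda=(\ln\Gamma)/(2T)$, and $\gamma_J=1-\varepsilon_J\to1$ as $J\to\infty$. This proves (a) for PCI.

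**Step 5.** For (b), drop (12) and fix $\mu>\mu_\infty$. Then $\eta:=-\psi(u_-)>0$, and $\Phi(u_+)<0$ for large $M$. Skip the last reset of the burst, so that (18) is replaced by

$$\tilde v=\varepsilon\mu(1-p_{2J-1})/2=\varepsilon\mu\big(1+O(1/M)\big)>0,\qquad\tilde u=u_{2J-1}.$$

The sign conditions of Step 3 still hold. As $J\to\infty$, one has $\Phi(u_{2J-2})\to\Phi(u_+)<0$. Step 4 therefore again gives $p_{2i}<1$ for $0<i<J$ when $J$ is large, and no condition on $p_{2J}$ is needed.

The arc of Step 1 persists under small changes of $\chi$, and all estimates are locally uniform in $(\chi,\mu)$. The conclusion thus holds on an open set of parameters $(\chi,\mu,M)$. These parameters are local coordinates for the third order plants.

Finally, replace $N(s)$ and $D(s)$ by $N(s+a)$ and $D(s+a)$, with $0<a<\lambda$. This gives a GFORE loop with $\omega_r=a$ and state matrix $\bar A-aI$. Its solutions are the previous ones multiplied by $e^{-at}$, so they still grow exponentially. A change of time scale gives any value of $\omega_r$. ∎

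**Remark 3.** The plant (8) is non-minimum phase, and part (a) uses the exact tuning (12). The growing solutions start from particular initial states. It is not claimed that the loop is unstable for every $\gamma$ near one, or from typical initial states.

## IV. ILLUSTRATIVE EXAMPLES

The first example shows that Theorem 1 covers loops which the NSV test rejects. Take a GFORE with $\omega_r=1$ and

$$\mathcal L(s)=\frac{3s^2+12s+4}{2s^2(2s^2+s+8)},$$

a minimum phase plant with a rigid-body mode and one flexible mode. Then

$$4\chi=4s^5+6s^4+18s^3+19s^2+12s+4.$$

The first column of the Routh array is $4,\ 6,\ 16/3,\ 17/2,\ 116/17,\ 4$. There is no cancellation, so Assumption 1 holds.

At $\omega=2$ one has $L=(-1+j)/2$, hence $\mathcal N_\chi=0$ and $\mathcal N_\Upsilon=-1/10$. The $H_\beta$ condition therefore fails for every $\rho>0$ and every constant $\beta$. Since $\nu=2$, Theorem 1 nevertheless gives (4) for all $\gamma\le1$ sufficiently close to one.

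The second example shows that weak resets can sharply reduce the decay rate even when they are tolerated. Take a PCI loop with a Hurwitz cubic $\chi$ and $N=\chi_0(1+\mu s)$, $\mu>0$, satisfying Assumption 1. With $R=ys^2+vs+g$, equations (3) give

$$
\dot y=v-\chi_2y,\quad\dot v=g-\chi_1y,\quad\dot g=-\chi_0y,\qquad(0,v,g)\mapsto(0,v-\varepsilon\mu g,(1-\varepsilon)g).
$$

Write the state before a reset as a multiple of $(0,\varepsilon\mu(1-p)/2,1)$, with $|p|\le1/2$. The computation leading to (13) now gives $p'=-p+O(\varepsilon)$, so there is a fixed point $p=O(\varepsilon)$. Along the corresponding solution, each interval between resets has length $\varepsilon\mu(1+O(\varepsilon))$ and multiplies the state by $1-\varepsilon+O(\varepsilon^3)$.

The exponent of this solution therefore tends to $-1/\mu$, which is the zero of the plant. For $\chi=(s+1)^3$ and $\mu=100$, all poles of the base linear system are at $-1$. Yet every $\gamma<1$ close to one admits a solution with exponent close to $-0.01$. No exact tuning is involved here.

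## V. CONCLUSION

For a first order reset element without time regularization, stability of the base linear system does not imply stability for all reset coefficients close to one. In the absence of pole-zero cancellations, the smallest plant order at which the implication fails is three. It holds for relative degree two, for plants with at most one zero, under the extended NSV condition, and for almost every plant with $m<2\nu$.

Three questions remain open. The first is to find an explicit value of $\gamma_0$, which is obtained here by compactness. The second is whether a counterexample exists with $\nu\ge3$. The third is whether the exceptional plants also form a null set when $m\ge2\nu$.
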